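Claude

*Autonomous unpublished manuscript*

*Statistics*

# Exact strong rates for the two-kernel spatial regression estimator

*Vitesses exactes de convergence forte de l'estimateur de la régression spatiale à deux noyaux*

**Abstract.** This note gives the exact almost sure rate, with its constant, for the stochastic error of the two-kernel regression estimator of Dabo-Niang, Ternynck and Yao on an $\alpha$-mixing field indexed by $\mathbb Z^N$. The result holds uniformly over arbitrary sets of sites and covariate values. At a fixed site, $\log\log n$ replaces $\log n$, and a mixing exponent $\theta\ge N$ suffices instead of $\theta>3N$. For $\theta<N$ we determine exactly which power bandwidths are admissible. Some exist if and only if $\theta>(\sqrt2-1)N$. Exact constants are also obtained for almost complete and $L^q$ convergence.

**Résumé.** Cette note donne la vitesse presque sûre exacte de l'erreur stochastique de l'estimateur à deux noyaux pour un champ $\alpha$-mélangeant. En un site fixé, on obtient une loi du logarithme itéré et une caractérisation des fenêtres polynomiales admissibles. Les constantes exactes des convergences presque complète et $L^q$ sont aussi établies.

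## 1. Introduction

Kernel methods estimate a spatial regression function without a parametric model. Their theory on mixing random fields was developed by, among others, Biau and Cadre [1] and Hallin et al. [11]. Dabo-Niang, Ternynck and Yao [6] combined a kernel on the covariates, with bandwidth $b_n$, and a kernel on the sites, with bandwidth $\rho_n$. With $k_n=n^Nb_n^d\rho_n^N$, they bounded the error by

$$O\big(b_n+\sqrt{\log n/k_n}\big)\ \text{ almost completely},\qquad O\big(b_n+k_n^{-1/2}\big)\ \text{ in }L^q .$$

They require a mixing exponent $\theta>N(q+2)$, with $q>1$, and a restriction on the bandwidths.

The same authors later proved uniform almost complete consistency and asymptotic normality of the associated predictor [7]. More recently, El Machkouri et al. [9] obtained asymptotic normality of the Nadaraya–Watson estimator at irregular sites. Kurisu [14] obtained uniform rates in probability for a two-kernel estimator on locally stationary fields, in the spirit of Hansen's bounds [12] for time series. Several of these works allow more general errors than we do, but they do not identify an exact strong rate. Exact rates are known for independent data (Härdle [13], Einmahl and Mason [8]). Sang and Xiao [16] proved exact moderate deviations for linear fields and applied them to regression. We know of no exact strong rate in random-design regression on polynomially mixing fields, even for the estimator with one kernel.

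We obtain such rates in the model of [6]. The logarithmic factor depends on the number of windows visited by the prediction points, as it does for the increments of Brownian motion studied by Csörgő and Révész [5]. The proof replaces blocking by a comparison, in *relative* error, with independent Gaussian noise. It borrows three ideas: removal of a neighbourhood, as in Stein's method (Bolthausen [2]); Gaussian interpolation of a smoothed maximum (Chernozhukov et al. [4]); and a multivariate cumulant expansion (Erdős et al. [10]). Section 2 sets out the estimator. Section 3 contains the theorems and their proofs, and the Appendix proves the lemmas.

## 2. The kernel spatial estimator and its normalized error

Let $(X_i,Y_i)_{i\in\mathbb Z^N}$ be a stationary field in $\mathbb R^d\times\mathbb R$, defined on a complete probability space. As in [6],

$$Y_i=r(X_i)+e_i,$$

where the centered field $(e_i)$ is independent of the design $(X_i)$. Let $f$ be the density of $X_0$ and let $\sigma^2=\mathbb Ee_0^2>0$. The field is observed on $\mathcal I_n=\{1,\dots,n\}^N$. Put

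$$R_n=n\rho_n,\qquad m_n=R_n^N,\qquad h_n=b_n^d,\qquad k_n=m_nh_n .$$

Fix a compact set $\mathcal C\subset\mathbb R^d$. A *target* is a triple $\tau=(n,j,x)$ with $j\in\mathcal I_n$ and $x\in\mathcal C$. Define

$$W_{\tau i}=K_1\Big(\frac{x-X_i}{b_n}\Big)K_2\Big(\frac{\|j-i\|}{R_n}\Big)\mathbf 1_{\mathcal I_n}(i),$$

$$r_n(j,x)=\frac{\sum_iW_{\tau i}Y_i}{\sum_iW_{\tau i}},\qquad \bar r_n(j,x)=\frac{\sum_iW_{\tau i}\,r(X_i)}{\sum_iW_{\tau i}} .$$

If the denominator vanishes, $r_n$ is the empirical mean $\overline Y$ and $\bar r_n=r(x)$. Thus $r_n$ is the estimator of [6]. Its normalized stochastic error is

$$Z_\tau=Z_n(j,x)=\frac{r_n(j,x)-\bar r_n(j,x)}{\sqrt{v_\tau}},$$

where

$$v_\tau=\frac{\sigma^2\int K_1^2}{h_nf(x)(\int K_1)^2}\cdot\frac{\sum_{i\in\mathcal I_n}K_2^2(\|j-i\|/R_n)}{\big(\sum_{i\in\mathcal I_n}K_2(\|j-i\|/R_n)\big)^2}.$$

The factor $v_\tau$ is deterministic and accounts for boundary effects. Under the assumptions below, $v_\tau\asymp1/k_n$ uniformly, and

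$$\big|r_n(j,x)-r(x)-\sqrt{v_\tau}\,Z_\tau\big|\le \mathrm{Lip}(r)\,b_n. \tag{1}$$

A *cell of order $\nu$* is the product of a cube of the grid of mesh $R_\nu$ in $\mathbb R^N$ and a cube of the grid of mesh $b_\nu$ in $\mathbb R^d$. Let $T_n\subset\mathcal I_n\times\mathcal C$ be arbitrary deterministic nonempty Borel sets, given for large $n$. For $2^l\le n<2^{l+1}$, let $\mathcal N_n$ be the number of cells of order $2^l$ that meet $\bigcup_{2^l\le n'<2^{l+1}}T_{n'}$.

**Remark 1.** The main examples are the following.

| Prediction points $T_n$ | Order of $\mathcal N_n$ |
|---|---|
| fixed site, fixed $x$ | $1$ |
| site $\lceil nu\rceil$ with $u\in(0,1)^N$, fixed $x$ | $\rho_n^{-1}$ |
| all sites, fixed $x$ | $\rho_n^{-N}$ |
| all sites and all $x\in\mathcal C$, where $\mathcal C$ has nonempty interior | $\rho_n^{-N}b_n^{-d}$ |

The choice $K_2=\mathbf 1_{[0,1]}$, $\rho_n=\sqrt N$ is allowed and gives the ordinary Nadaraya–Watson estimator.

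## 3. Assumptions and results

For finite sets of sites $S,S'$, let $\alpha(S,S')$ be the strong mixing coefficient between the $\sigma$-fields generated by $(X_i,Y_i)$ on $S$ and on $S'$. We use the following assumptions.

**H1:** $f$ is bounded, continuous, and positive on $\mathcal C$. The pairs $(X_i,X_{i'})$, $i\ne i'$, have uniformly bounded densities.

**H2:** $r$ is bounded and Lipschitz, and $e_0$ is bounded.

**H3:** $K_1\ge0$ is Lipschitz on the closed unit ball, vanishes outside it, and has positive integral. $K_2\ge0$ has bounded variation and vanishes outside $[0,1]$. For some $c>0$ and large $n$, $\sum_{i\in\mathcal I_n}K_2(\|j-i\|/R_n)\ge cm_n$ for all $j\in\mathcal I_n$.

**H4:** there are $\theta>0$ and $\beta\ge0$ such that, for every $p$,

$$\alpha(S,S')\le C_p\,|S'|^\beta\operatorname{dist}(S,S')^{-\theta}\quad\text{whenever }|S|\le p .$$

**H5:** $(\rho_n)$ is bounded, and for some $\kappa>0$ and large $n$, $b_n\le n^{-\kappa}$ and $k_n\ge n^\kappa$.

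**H6:** $(b_n)$ and $(\rho_n)$ are regularly varying.

The dependence enters through one quantity. With $s=\theta/N$, set

$$\Gamma_n=\frac{m_n^\beta}{h_nk_n^{s}},\qquad \Delta_n=h_n^{\min(s,1)}k_n^{\beta+(1-s)/2}+\min\Big\{\Gamma_n,\ \frac1{k_n}+(\Gamma_nh_n^s)^{1/(1+s)}\Big\}. \tag{2}$$

**Remarks.**

- The last condition of H3 is automatic under H5 if $\rho_n\to0$ and $\int K_2>0$.
- H4 covers both usual forms of the condition $\alpha(S,S')\le\psi(|S|,|S'|)\operatorname{dist}(S,S')^{-\theta}$. These are $\psi(u,v)\le C\min(u,v)$, for which $\beta=0$, and $\psi(u,v)\le C(u+v+1)^\beta$.
- If $\beta=0$ and $\theta\ge N$, then $\Delta_n\le h_n+2k_n^{-1/(1+s)}$ for large $n$. Thus H5 alone gives $\Delta_n=O(n^{-\epsilon})$ for some $\epsilon>0$.
- The blocking argument of [6] needs a summable remainder. For the two forms of $\psi$, this remainder is at least of order $h_n^{-1}k_n^{1-s/2}$ and $m_n^\beta h_n^{-1}k_n^{(1-s)/2}$, respectively. Under H5, $\Delta_n$ is smaller by a power of $n$ in both cases.

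Below, $c$ and $C$ are positive constants that do not depend on the sample size, the targets or the realization of the design. We write $\mathbb E_X,\mathbb P_X$ for conditioning on the design, and $\bar\Phi$ for the standard normal tail.

**Theorem 3.1.** *Assume H1–H6. If $\mathcal N_n\Delta_n=O(n^{-\epsilon})$ for some $\epsilon>0$, then*

$$\limsup_{n\to\infty}\ \sup_{(j,x)\in T_n}\frac{|Z_n(j,x)|}{\sqrt{2\log(\mathcal N_n\log n)}}\le1\quad\text{a.s.}$$

*If $\mathcal N_n^2\Delta_n=O(n^{-\epsilon})$, this upper limit equals $1$ a.s. In particular, for fixed $j$ and $x$, the condition $\Delta_n=O(n^{-\epsilon})$ implies*

$$\limsup_{n\to\infty}\frac{|Z_n(j,x)|}{\sqrt{2\log\log n}}=1\quad\text{a.s.}, \tag{3}$$

*and hence, by (1), $|r_n(j,x)-r(x)|=O\big(b_n+\sqrt{\log\log n/k_n}\big)$ a.s.*

The proof uses three lemmas, established in the Appendix under H1–H5.

A *family of order $\nu$* is either a single target $(\nu,j,x)$ or, under H6, the set of all targets with $\nu\le n<2\nu$ and $(j,x)$ in a given cell of order $\nu$. Dilating the cell of the family about its center by a fixed factor gives a *region* $D\times B$, with $D\subset\mathbb Z^N$, $|D|\asymp m_\nu$ and $\operatorname{vol}(B)\asymp h_\nu$. The factor is chosen so that all weights of the family vanish outside

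$$A=\{i\in D: X_i\in B\}.$$

**Lemma 1.** *Let $\delta\in(0,1/2)$ and $\epsilon>0$. For large $\nu$, every family of order $\nu$ has the following properties outside a design event of probability at most $\nu^\epsilon\Delta_\nu$. One has $|A|\le Ck_\nu$ and, for all its targets, $\sum_iW_{\tau i}\asymp k_\nu$ and $Z_\tau=\langle\omega_\tau,e\rangle$, where*

$$\omega_{\tau i}=\frac{W_{\tau i}}{\sqrt{v_\tau}\sum_{i'}W_{\tau i'}},\qquad\|\omega_\tau\|_\infty\le Ck_\nu^{-1/2},\qquad\big|\sigma\|\omega_\tau\|_2-1\big|\le\delta .$$

When these properties hold we call the family *regular*, and put $\hat\omega_\tau=\omega_\tau/(\sigma\|\omega_\tau\|_2)$.

Let $(g_i)$ be i.i.d. $N(0,\sigma^2)$ variables, independent of the data. Let $\mathcal F(A,w)$ consist of the functions on $\mathbb R^A$ of the form

$$F=\frac{\Sigma}{1+\Sigma},\qquad \Sigma(y)=\sum_t\exp(\langle u_t,y\rangle-z_t),\qquad \|u_t\|_\infty\le w,\quad z_t\in\mathbb R,$$

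where the sum is finite and nonempty, together with all products of two such functions.

**Lemma 2.** *Let $\epsilon>0$, and let $m=m_\nu\nu^{o(1)}$, $h=h_\nu\nu^{o(1)}$ and $w=k_\nu^{-1/2}\nu^{o(1)}$ be given sequences. For large $\nu$ and any deterministic $D,B$ with $|D|\le m$ and $\operatorname{vol}(B)\le h$, there is a function $\Theta\ge0$ of the design with $\mathbb E\Theta\le\nu^\epsilon\Delta_\nu$ and*

$$|\mathbb E_XF(e)-\mathbb E_XF(g)|\le o(1)\,\mathbb E_XF(g)+\Theta\qquad\text{for all }F\in\mathcal F(A,w).$$

*The term $o(1)$ is deterministic and does not depend on $D$, $B$ or $F$.*

**Lemma 3.** *Let $\delta\in(0,1)$ and $\epsilon>0$. For large $\nu$, every family of order $\nu$ satisfies*

$$\mathbb P\big(\sup\nolimits_\tau|Z_\tau|>t\big)\le Ce^{-(1-\delta)t^2/2}+\nu^\epsilon\Delta_\nu\qquad(t\ge0).$$

**Proof of Theorem 3.1.** Write $\mathcal M_l=\mathcal N_{2^l}$. For $2^l\le n<2^{l+1}$ we have $\log(\mathcal N_n\log n)=\log(l\mathcal M_l)+O(1)$. Also $\mathcal M_l\le C2^{lN}$.

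*Upper bound.* Let $\lambda>1$ and choose $\delta$ with $\lambda^2(1-\delta)>1$. By Lemma 3, the probability that $\sup_{T_n}|Z_n|>\lambda\sqrt{2\log(l\mathcal M_l)}$ for some $n\in[2^l,2^{l+1})$ is at most

$$C\mathcal M_l(l\mathcal M_l)^{-\lambda^2(1-\delta)}+2^{l\epsilon/2}\mathcal M_l\Delta_{2^l}.$$

This is summable in $l$, and the Borel–Cantelli lemma applies.

*Lower bound.* Fix $\lambda\in(0,1)$ and a small $\delta>0$. For a large integer $L$, put

$$\nu=2^L,\qquad p=\lceil\log^2L\rceil,\qquad\mathcal L=\{L+up:\ u\in\mathbb Z,\ 0\le u\le L/p^2\}.$$

For $l\in\mathcal L$, H6 shows that $m_{2^l}$, $h_{2^l}$ and $\Delta_{2^l}$ are within a factor $\nu^{o(1)}$ of their values at $\nu$.

For each $l\in\mathcal L$, keep at least $c\mathcal M_l$ of the counted cells, with pairwise disjoint regions. In each kept cell choose one target with $2^l\le n<2^{l+1}$ and $(j,x)\in T_n$, and give it the threshold $t_\tau=\lambda\sqrt{2\log(l\mathcal M_l)}$. The set $\mathcal T$ of chosen targets satisfies $|\mathcal T|^2\Delta_\nu\le\nu^{-\epsilon+o(1)}$.

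Apply Lemma 1 to each kept cell. For each pair $\tau,\tau'\in\mathcal T$, equal or not, apply Lemma 2 to $D_\tau\cup D_{\tau'}$ and $B_\tau\cup B_{\tau'}$, with $w=C\log^2\nu\,\max_{l\in\mathcal L}k_{2^l}^{-1/2}$. Use $\epsilon/2$ in both lemmas. With probability tending to one, all these families are regular and $\sum_{\tau,\tau'}\Theta_{\tau\tau'}\le1$. Fix such a design, and put

$$\chi_\nu(z)=\frac1{1+e^{-z\log^2\nu}},\qquad F_\tau(y)=\chi_\nu(\langle\hat\omega_\tau,y\rangle-t_\tau),\qquad U=\sum_{\tau\in\mathcal T}F_\tau(e).$$

Given the design, the variables $\langle\hat\omega_\tau,g\rangle$ are standard normal. Hence $\pi_\tau=\mathbb E_XF_\tau(g)\ge\bar\Phi(t_\tau)/2$, and

$$\mu:=\sum_\tau\pi_\tau\ge c\sum_{l\in\mathcal L}\mathcal M_l(l\mathcal M_l)^{-\lambda}\ge cL^{1-\lambda}/p^2\longrightarrow\infty .$$

Two distinct variables of the same level $l$ are independent, because their weights have disjoint supports. For levels $l<l'$, Lemma 1 bounds their correlation by $C(k_{2^l}/k_{2^{l'}})^{1/2}$. Since $k_n$ is regularly varying with index at least $\kappa$, this is at most $C2^{-\kappa p/4}=o(L^{-2})$. The ratio of their joint density to the product of the marginals therefore tends to $1$ uniformly on $[-L,L]^2$. So, for $\tau\ne\tau'$,

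$$\mathbb E_XF_\tau(g)F_{\tau'}(g)\le(1+o(1))\pi_\tau\pi_{\tau'}+4e^{-L^2/2}.$$

Lemma 2 now gives $\mathbb E_XU=(1+o(1))\mu$ and $\mathbb E_XU^2\le(1+o(1))\mu^2$. By Chebyshev's inequality, $\mathbb P_X(U\ge1)\to1$, uniformly over these designs.

Since $|\mathcal T|e^{-\log^2\nu}\to0$, the event $U\ge1$ forces $\langle\hat\omega_\tau,e\rangle>t_\tau-1$ for some $\tau$. Then $Z_\tau>(1-\delta)(t_\tau-1)$. Thus, for any $\lambda'<(1-\delta)\lambda$,

$$\mathbb P\Big(\exists\,n\ge2^L:\ \sup_{T_n}Z_n>\lambda'\sqrt{2\log(\mathcal N_n\log n)}\Big)\longrightarrow1 .$$

These events decrease in $L$, so their intersection has probability one. Let $\lambda\uparrow1$ and $\delta\downarrow0$. ∎

The next theorem shows that the condition for (3) is optimal for power bandwidths, including at the endpoints. The range $0<a<1$ in the statement just says that $b_n\to0$ and $k_n\to\infty$.

**Theorem 3.2.** *Let $\rho_n=n^{-\gamma}$ and $b_n^d=m_n^{-a}$, with $\gamma,a\in(0,1)$. Fix $j$, $\mathcal C=\{x\}$, and kernels satisfying H3. The law (3) holds for every model satisfying H1, H2 and*

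$$\alpha(S,S')\le C\min(|S|,|S'|)\operatorname{dist}(S,S')^{-\theta} \tag{4}$$

*if and only if*

$$\frac{N-\theta}{N+\theta}<a<\frac\theta N .$$

*Thus every $a\in(0,1)$ is admissible if and only if $\theta\ge N$, and some $a$ is admissible if and only if $\theta>(\sqrt2-1)N$.*

**Proof.** *Sufficiency.* Here $\beta=0$. The first term of (2) is a negative power of $m_n$ exactly when $a>(1-s)/(1+s)$. Moreover $\Gamma_nh_n^s=m_n^{a-s}$, which is a negative power when $a<s$. So Theorem 3.1 applies.

For necessity we construct two models. In both, (4) is checked as follows. If the field on $S$ agrees, outside an event of probability $\pi$, with a variable independent of the field on $S'$, then $\alpha(S,S')\le2\pi$. By symmetry, it suffices to obtain $\pi\le C|S|t^{-\theta}$, where $t=\operatorname{dist}(S,S')\ge1$.

*The case $a\ge s$.* We may assume $x=0$. Fix $z\in\mathbb R^d$ with $\|z\|=3$. Let $(U_i)$ be i.i.d. with a Lipschitz density $f$ that takes the same positive value on the unit balls around $0$ and $z$. Let $r$ be bounded and Lipschitz, zero on these balls, with $\mathbb Er(U_0)\ne0$. Let the $e_i$ be independent uniform signs. Choose an increasing sequence $(n_l)$ with $m_{n_l}h_{n_{l+1}}\le2^{-l}$, and put $p_l=\lceil R_{n_l}\rceil$.

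For each $l$, attach to every site a uniform label and a fair bit, all independent. Let $\zeta_i^{(l)}\in\{0,1\}$ be the bit of the site with the smallest label in $i+[-2p_l,2p_l]^N$. If $U_i$ equals $y$ or $y+z$ with $b_{n_{l+1}}<\|y\|\le b_{n_l}$, set $X_i=y+\zeta_i^{(l)}z$. Otherwise set $X_i=U_i$.

This field is stationary with marginal density $f$. Given the $\zeta$'s, the $X_i$ are independent with densities at most $2f$, so H1 holds.

To check (4), let $l$ be the first level with $4\sqrt Np_l\ge t$. On $S$, suppress the modifications at levels $\ge l$. The result is independent of the field on $S'$. It differs from the original with probability at most $C|S|h_{n_l}\le C|S|t^{-Na}\le C|S|t^{-\theta}$.

With probability at least $3^{-N}/2$, the smallest level-$l$ label of $j+[-3p_l,3p_l]^N$ lies in $j+[-p_l,p_l]^N$ and carries the bit $1$. In that case $\zeta^{(l)}\equiv1$ on the smaller cube. These events are independent, so infinitely many occur a.s. On such an event, a nonzero weight at $n=n_l$ requires $\|X_i\|\le b_{n_{l+1}}$ for some $i$ in that cube. This last event has probability at most $C2^{-l}$, so it occurs only finitely often.

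Hence $r_{n_l}=\overline Y$ infinitely often. The $Y_i=r(U_i)+e_i$ are i.i.d., so $\overline Y\to\mathbb Er(U_0)\ne r(0)$. Thus $r_n$ is not even strongly consistent, and (3) fails.

*The case $a\le(1-s)/(1+s)$.* Take an i.i.d. design satisfying H1, and $r=0$. For $l\ge0$ put $V_l=2^{lN}$. Select each cube $u+\{0,\dots,2^l-1\}^N$, $u\in\mathbb Z^N$, independently with probability $V_l^{-1-s}$, and give it an independent uniform sign. Every site lies in at least one selected cube, and a.s. in finitely many. Let $e_i$ be the sign of the largest selected cube containing $i$, with ties broken lexicographically. This field is stationary, bounded and centered.

On $S$, ignore the cubes of diameter at least $t$. The result is independent of the field on $S'$. It differs from the original with probability at most $|S|\sum_{l:\sqrt N2^l\ge t}V_l^{-s}\le C|S|t^{-\theta}$. So (4) holds.

Choose $n_l$ with $m_{n_l}\sim V_l^{1+s}/l$. Then $\log n_l\asymp l$, and the condition on $a$ gives

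$$V_lh_{n_l}k_{n_l}^{-1/2}\asymp l^{1/(1+s)}\,m_{n_l}^{1/(1+s)-(1+a)/2}\ge l^{1/(1+s)}. \tag{5}$$

By H3, $K_2\ge c$ on some interval. So the set $\{i\in\mathcal I_{n_l}:K_2(\|j-i\|/R_{n_l})\ge c\}$ contains a number of level-$l$ cubes of order $m_{n_l}$. One of them is selected with probability of order $1/l$, independently over $l$. The probability that one of them is selected and meets another selected cube of level at least $l$ is $O(V_l^{-s}/l)$, which is summable. Almost surely, therefore, for infinitely many $l$ this set contains a selected cube $Q_l$ of level $l$ that determines $e_i$ at all its sites.

Write $W_i$ for the weights at $(n_l,j,x)$. Given the selected cubes, the $W_i$ are independent and bounded. By (5), the means of the two sums below grow geometrically. Chebyshev's inequality and the Borel–Cantelli lemma give, for all large such $l$,

$$\sum_{i\in Q_l}W_i\ge cV_lh_{n_l},\qquad\sum_iW_i\le Ck_{n_l}.$$

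Now condition on the design and the selected cubes. Reversing the sign of $Q_l$ changes $\sum_iW_ie_i$ by $\pm2\sum_{i\in Q_l}W_i$. So, by (5), $|Z_{n_l}|\ge cl^{1/(1+s)}$ with conditional probability at least $1/2$. By the reverse Fatou lemma, with probability at least $1/2$ we have $|Z_n|\ge c(\log n)^{1/(1+s)}$ infinitely often. This contradicts (3).

Finally, $(1-s)/(1+s)<s$ is equivalent to $s>\sqrt2-1$. ∎

For almost complete convergence the factor $\log n$ cannot be reduced. The last theorem gives the exact constants in the two theorems of [6].

**Theorem 3.3.** *Assume H1–H5. Let $Z_n=Z_n(j_n,x_n)$, for arbitrary deterministic $j_n\in\mathcal I_n$ and $x_n\in\mathcal C$.*

*(i) If $\sum_nn^\epsilon\Delta_n<\infty$ for some $\epsilon>0$, then $\sum_n\mathbb P\big(|Z_n|>\lambda\sqrt{2\log n}\big)$ converges for $\lambda>1$ and diverges for $0<\lambda<1$.*

*(ii) If $q\ge1$ and $k_n^{q/2}\Delta_n=O(n^{-\epsilon})$ for some $\epsilon>0$, then $\mathbb E|Z_n|^q\to\mathbb E|G|^q$, where $G$ is standard normal.*

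**Proof.** (i) Convergence follows from Lemma 3. For divergence, choose $\lambda'<1$ and $\delta$ with $(1-\delta)\lambda'>\lambda$, and put $t=\lambda'\sqrt{2\log n}$. On the regular event, apply Lemma 2 to $F(y)=\chi_n(\langle\hat\omega_\tau,y\rangle-t)$. Since $\chi_n(z)\le\mathbf 1_{\{z>-1\}}+e^{-\log^2n}$, for large $n$ we get

$$\mathbb P\big(Z_n>(1-\delta)(t-1)\big)\ge\tfrac14\bar\Phi(t)-n^\epsilon\Delta_n-e^{-\log^2n}.$$

The first term on the right is not summable, and the other two are.

(ii) Use the same $F$ with $t$ fixed. Lemmas 1 and 2, with $\delta$ arbitrarily small, give $Z_n\to G$ in distribution. By H2, $|Z_n|\le Ck_n^{1/2}$. Integrating Lemma 3 gives

$$\mathbb E|Z_n|^{q'}\le C+Ck_n^{q'/2}n^{\epsilon/2}\Delta_n .$$

Since $k_n\le Cn^N$, this is bounded for some $q'>q$. Hence $|Z_n|^q$ is uniformly integrable. ∎

We do not claim that the conditions on $\Delta_n$ are necessary in Theorem 3.3, or in Theorem 3.1 when $\mathcal N_n$ is unbounded or $\beta>0$.

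## Appendix. Details of the proofs

We repeatedly use Ibragimov's inequality $|\operatorname{Cov}(U,V)|\le4\alpha(\sigma(U),\sigma(V))\|U\|_\infty\|V\|_\infty$. Each of the fields $(X_i)$ and $(e_i)$ satisfies H4.

### A.1. Gaussian comparison in relative error

**Lemma A.1.** *Let $A\subset\mathbb Z^N$ be finite and deterministic, and let $p_0\ge2$ be an integer. For $i\in A$, let $\ell_i>0$ and $A_i=\{i'\in A:\|i'-i\|<\ell_i\}$. Suppose that $|A_i|\le M$ for all $i$ and that $wM\le1$. Put*

$$\varepsilon_1=w^2\sum_{i\in A}\sum_{i'\in A_i\setminus\{i\}}\|i-i'\|^{-\theta}+|A|w^3+|A|w(wM)^{p_0},\qquad\varepsilon_2=w|A|^\beta\sum_{i\in A}\ell_i^{-\theta}.$$

*Then every $F\in\mathcal F(A,w)$ satisfies $\mathbb EF(e)\le e^{C\varepsilon_1}(\mathbb EF(g)+C\varepsilon_2)$, and the same holds with $e$ and $g$ exchanged. The constant $C$ depends only on $p_0$, $\|e_0\|_\infty$ and the constants in H4.*

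**Proof.** For a tuple $J=(j_1,\dots,j_p)$ of sites, write $\partial_J=\partial_{j_1}\cdots\partial_{j_p}$ and $e_J=\prod_te_{j_t}$. We have $|\partial_J\Sigma|\le w^p\Sigma$. The chain and product rules then give

$$0<F\le1,\qquad|\partial_JF|\le C_pw^pF. \tag{6}$$

*Interpolation.* For $0\le u\le\pi/2$, let $\phi(u)=\mathbb EF(e\sin u+g\cos u)$ and $H_i(y)=(\partial_iF)(y\sin u+g\cos u)$. Gaussian integration by parts gives

$$\phi'(u)=\cos u\sum_{i\in A}\mathbb E\big[e_iH_i(e)-\sigma^2\partial_iH_i(e)\big]. \tag{7}$$

*Cumulants.* Fix $i$, and let $\operatorname{cum}(J)$ be the joint cumulant of $(e_i,e_{j_1},\dots,e_{j_p})$. Thus $\operatorname{cum}(\emptyset)=0$ and $\operatorname{cum}((i))=\sigma^2$. If $p<p_0$ and $\varrho=\max_t\|j_t-i\|>0$, then

$$|\operatorname{cum}(J)|\le C\varrho^{-\theta}. \tag{8}$$

Indeed, sorting the sites $i,j_1,\dots,j_p$ by distance to $i$ splits them into two groups at distance at least $\varrho/p$. Making the two groups independent changes every moment by $O(\varrho^{-\theta})$ and makes the cumulant zero.

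Define

$$\Pi_J=e_ie_J-\sum_{J'\subseteq J}\operatorname{cum}(J')\,e_{J\setminus J'},$$

where the sum runs over the $2^p$ subtuples. The moment–cumulant formula says that $\mathbb E\Pi_J=0$.

*Expansion.* Let $e^\circ$ be $e$ with the coordinates in $A_i$ set to zero. Expand $H_i(e)$ and its derivatives around $e^\circ$, keeping the derivatives of $H_i$ of order less than $p_0$. By the symmetry of $\partial_J$,

$$e_iH_i(e)-\sum_{p<p_0}\frac1{p!}\sum_{J\in A_i^p}\operatorname{cum}(J)\,\partial_JH_i(e)=\sum_{p<p_0}\frac1{p!}\sum_{J\in A_i^p}\Pi_J\,\partial_JH_i(e^\circ)+\mathcal R. \tag{9}$$

By (6), $F$ varies by a factor of at most $e^{CwM}\le C$ along the segment of the expansion. Hence $\mathbb E|\mathcal R|\le Cw(wM)^{p_0}\phi(u)$.

Let $J\in A_i^p$ with $p<p_0$. One of the open intervals $((t-1)\ell_i/p_0,\,t\ell_i/p_0)$, $1\le t\le p_0$, contains no distance from $i$ to a site of $J$. This interval splits $J$ into an inner part $J_{\rm in}$ and an outer part $J_{\rm out}$. By (8),

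$$\Pi_J=\Pi_{J_{\rm in}}e_{J_{\rm out}}+O(\ell_i^{-\theta}).$$

The centered variable $\Pi_{J_{\rm in}}$ depends on at most $p_0$ sites. Given $g$, the variable $e_{J_{\rm out}}\partial_JH_i(e^\circ)$ is bounded by $Cw^{p+1}$, and it depends only on sites of $A$ at distance at least $\ell_i/p_0$ from those. By H4,

$$|\mathbb E\,\Pi_J\partial_JH_i(e^\circ)|\le Cw^{p+1}|A|^\beta\ell_i^{-\theta}.$$

Summed over the at most $M^p$ tuples, this is at most $Cw|A|^\beta\ell_i^{-\theta}$.

On the left of (9), the tuple $(i)$ contributes $\sigma^2\partial_iH_i(e)$. The tuples $(i,\dots,i)$ with $p\ge2$ contribute at most $Cw^3\phi(u)$ in expectation. For the remaining tuples, use (8) and sum first over all sites except a farthest one. For each $p$, they contribute at most

$$Cw^{p+1}M^{p-1}\phi(u)\sum_{i'\in A_i\setminus\{i\}}\|i-i'\|^{-\theta},$$

and $w^{p+1}M^{p-1}\le w^2$. Summing over $i$ in (7) gives $|\phi'|\le C\varepsilon_1\phi+C\varepsilon_2$. Gronwall's lemma, applied in both directions, completes the proof. ∎

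### A.2. Concentration of the design

Take $m,h,D,B$ as in Lemma 2 and put $k=mh$. Define $\Gamma,\Delta$ by (2) with $m,h,k$ in place of $m_n,h_n,k_n$. Then $\Delta=\Delta_\nu\nu^{o(1)}$ and, for large $\nu$,

$$k\ge\nu^{\kappa/2},\qquad h\le\nu^{-\kappa/2},\qquad m\le\nu^{N+1},\qquad\min(\Gamma,\Delta)\ge\nu^{-C}.$$

Put $\ell_0=k^{1/(2N)}$, and let $\eta>0$ be sufficiently small. In expressions $\nu^{C\eta}$, the constant $C$ does not depend on $\eta$.

**Lemma A.2.** *Let $S=\sum_{i\in D}(\xi_i-\mathbb E\xi_i)$. The following bounds hold for large $\nu$.*

*(a) Suppose that $\sum_i\mathbb E\xi_i\le Ck$, and that each $\xi_i$ is a convex combination of $[0,1]$-valued functions of pairs $(X_i,X_{i'})$ with $i'\in D$ and $\|i-i'\|\le\ell_0$. Then $\mathbb P(|S|\ge k\nu^{-\eta})\le\nu^{C\eta}\Gamma$.*

*(b) If $\xi_i=u_i(X_i)$ with $0\le u_i\le\mathbf 1_B$, then $\mathbb P(|S|\ge k\nu^{-\eta})\le\nu^{C\eta}\Delta$.*

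**Proof.** Put $\delta=\nu^{-\eta}$, $\bar\xi_i=\xi_i-\mathbb E\xi_i$ and $U_i=\sum_{i'\in D,\,\|i'-i\|\le\ell}\bar\xi_{i'}$. Assume $\ell\ge4\ell_0$ in case (a) and $\ell\ge1$ in case (b). If $|\phi|\le1$, H4 applied to each term of the convex combination gives $|\mathbb E\,\bar\xi_i\phi(S-U_i)|\le Cm^\beta\ell^{-\theta}$. Therefore

$$\mathbb E\,S\phi(S)\le\sum_i\mathbb E|\bar\xi_i|\,|\phi(S)-\phi(S-U_i)|+Cm^{1+\beta}\ell^{-\theta}. \tag{10}$$

(a) Take $\ell^N=\delta^3k$, so that $\ell\ge4\ell_0$ for small $\eta$. Take $\phi(y)=\min\{1,e^{t(y-\delta k)}\}$ with $t=\log^2\nu/(\delta k)$. The function $\log\phi$ is $t$-Lipschitz, $t|U_i|\le C\delta^2\log^2\nu$, and $\sum_i|\bar\xi_i|\le|S|+Ck$. So (10) gives

$$\mathbb E\Big[\big(S-C\delta^2\log^2\nu\,(|S|+k)\big)\phi(S)\Big]\le Cm^{1+\beta}(\delta^3k)^{-s}.$$

The integrand is at least $\delta k/2$ when $S\ge\delta k$. It is nonnegative when $S\ge\delta k/2$, and at least $-Cme^{-(\log^2\nu)/2}$ otherwise. Hence $\mathbb P(S\ge\delta k)\le C\delta^{-1-3s}\Gamma$. The same argument applies to $-S$.

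(b) The bound of (a) applies. For a second bound, take $\phi(y)=\max(-1,\min(1,y/(\delta k)))$. By H1, $\mathbb E\bar\xi_i^2\le Ch$ and $\mathbb E|\bar\xi_i\bar\xi_{i'}|\le Ch^2$ for $i\ne i'$. So (10) gives

$$\mathbb P(|S|\ge\delta k)\le C\delta^{-2}\big(k^{-1}+\ell^N/m+m^\beta h^{-1}\ell^{-\theta}\big).$$

For $\ell^N=(m^{1+\beta}/h)^{1/(1+s)}$, each of the last two terms equals $(\Gamma h^s)^{1/(1+s)}$. Take the smaller of the two bounds. ∎

### A.3. Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $p=1,2$, H1 and H3 give, uniformly over the family,

$$\sum_i\mathbb EW_{\tau i}^p=(1+o(1))f(x)h_n\Big(\int K_1^p\Big)\sum_{i\in\mathcal I_n}K_2^p(\|j-i\|/R_n)\asymp k_\nu .$$

Lemma A.2(b) controls $|A|$. It therefore suffices to show that, for each fixed $\gamma>0$, with the required probability,

$$\sup_\tau\Big|\sum_i(W_{\tau i}^p-\mathbb EW_{\tau i}^p)\Big|\le C\gamma k_\nu. \tag{11}$$

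For a single target this is Lemma A.2(b).

For a cell, view $W_{\tau i}^p$ as a function of $(i,X_i)\in D\times B$. We claim that, for large $\nu$, these functions are covered by $C_\gamma$ brackets of mean width at most $C\gamma$ under the uniform law on $D\times B$. It is enough to check this for each of the three bounded nonnegative factors of the weight.

For $\mathbf 1_{\mathcal I_n}$ it holds because the sets $\mathcal I_n$ are nested. The functions $K_1$ and $K_2(\|\cdot\|)$ are Riemann integrable. Each therefore lies between two continuous compactly supported functions whose integrals differ by at most $\gamma$. After rescaling by $b_\nu$ and $R_\nu$, the location and scale parameters stay in a compact set, with scales bounded away from zero, by H6. Uniform continuity gives finitely many brackets, and convergence of Riemann sums controls their width on the lattice.

Truncate the bracket endpoints to $[0,C]$ and apply Lemma A.2(b) to them, with $\eta$ small. Since $f$ is bounded, (11) follows. ∎

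**Proof of Lemma 2.** Put $M=\lceil k^{1/2}\nu^{-\eta}\rceil$ and $\ell_*=(k^{1/2}/h)^{1/N}$. For $i\in A$, let $\ell_i$ be the minimum of $\ell_*$ and the distance from $i$ to its $M$th nearest point in $A\setminus\{i\}$. This distance is infinite if there is no such point. Then $|A_i|\le M$ and $wM\le\nu^{-\eta/2}$. Fix an integer $p_0>2(N+2)/\eta$. Since $e$ is independent of the design, Lemma A.1 applies conditionally on the design. It remains to bound $\varepsilon_1$ and $\varepsilon_2$.

*The term $\varepsilon_1$.* Put

$$Q=\frac1k\sum_{\substack{i,i'\in A\\0<\|i-i'\|\le\ell_*}}\|i-i'\|^{-\theta},\qquad\Omega_0=\{|A|\le Ck,\ Q\le C(h+\nu^{-\eta})\}.$$

We claim that $\mathbb P(\Omega_0^c)\le\nu^{C\eta}\Delta$. Lemma A.2(b) handles the condition on $|A|$.

If $s\le1$, H1 gives

$$\mathbb EQ\le Ch\ell_*^{N-\theta}\log\nu=Ch^sk^{(1-s)/2}\log\nu,$$

and Markov's inequality suffices.

If $s>1$, then $\mathbb EQ\le Ch$, so the condition on $Q$ fails with probability at most $Ch\nu^\eta$. For a second bound, apply Lemma A.2(a) to

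$$\xi_i=c\,\mathbf 1_B(X_i)\sum_{i'\in D,\ 0<\|i-i'\|\le\ell_0}\mathbf 1_B(X_{i'})\|i-i'\|^{-\theta},\qquad c^{-1}=\sum_{u\in\mathbb Z^N\setminus\{0\}}\|u\|^{-\theta}.$$

Here $\sum_i\mathbb E\xi_i\le Ckh$ and $kQ\le C\sum_i\xi_i+C|A|k^{(1-s)/2}$. For small $\eta$, the probability that $|A|\le Ck$ and the condition on $Q$ fails is therefore at most $\nu^{C\eta}\Gamma$. Finally, $\min(h,\Gamma)\le\Delta$, because $(\Gamma h^s)^{1/(1+s)}$ is a weighted geometric mean of $\Gamma$ and $h$. This proves the claim.

On $\Omega_0$ we have

$$\varepsilon_1\le Cw^2k(h+\nu^{-\eta})+Ckw^3+Ckw\nu^{-p_0\eta/2}=o(1). \tag{12}$$

*The term $\varepsilon_2$.* If $\ell_i<\ell_*$, at least $M$ points of $A\setminus\{i\}$ lie within distance $\ell_i$ of $i$. In particular $M\le C\ell_i^N$. So in all cases

$$\ell_i^{-\theta}\le\ell_*^{-\theta}+\frac CM\sum_{i'\in A,\ 0<\|i-i'\|\le\ell_*}\max(\|i-i'\|^N,M)^{-s}.$$

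By H1,

$$\mathbb E[\varepsilon_2\mathbf 1_{\Omega_0}]\le Cwk^\beta\Big(k\ell_*^{-\theta}+\frac{kh}M\sum_{0<\|u\|\le\ell_*}\max(\|u\|^N,M)^{-s}\Big).$$

The last sum is at most $CM^{1-s}$ if $s>1$, and at most $C\ell_*^{N-\theta}\log\nu$ if $s\le1$. Substituting the values of $w$, $M$ and $\ell_*$ gives

$$\mathbb E[\varepsilon_2\mathbf 1_{\Omega_0}]\le\nu^{C\eta}h^{\min(s,1)}k^{\beta+(1-s)/2}\le\nu^{C\eta}\Delta .$$

Take $\Theta=C\varepsilon_2\mathbf 1_{\Omega_0}+\mathbf 1_{\Omega_0^c}$, with $\eta$ small in terms of $\epsilon$. ∎

**Proof of Lemma 3.** Work on the regular event of Lemma 1, with $\delta/4$ in place of $\delta$.

We use a result of Nolan and Pollard [15, Lemma 22]. If $K$ has bounded variation on $[0,\infty)$, the functions $y\mapsto K(\|y-y_0\|/b)$, over all $y_0$ and $b>0$, have $L^2$ covering numbers at most $(C/\gamma)^C$ for $0<\gamma\le1$, uniformly over all probability measures. This applies to $K_2$ and to indicators of balls. The same bound holds for the nested indicators $\mathbf 1_{\mathcal I_n}$. The kernel $K_1$ is the indicator of a ball times a bounded Lipschitz function. The translates and dilates of the latter that occur in the family obey the bound in the uniform norm on $B$.

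Such bounds are preserved under products of bounded classes. Apply them to the uniform measure on $\{(i,X_i):i\in A\}$. Since $|A|\le Ck_\nu$ and $\omega_\tau$ is a bounded multiple of $k_\nu^{-1/2}(W_{\tau i})_i$, the set $\{\pm\omega_\tau\}$ has Euclidean covering numbers at most $(C/\gamma)^C$.

Choose a $k_\nu^{-1}$-net $\mathcal A$ of this set, with $|\mathcal A|\le\nu^C$. For large $\nu$,

$$\sup_\tau|Z_\tau|\le\max_{\omega\in\mathcal A}\langle\omega,e\rangle+1 .$$

Dudley's entropy bound gives $\mathbb E_X\max_{\mathcal A}\langle\omega,g\rangle\le C$. The maximum of centered Gaussian variables with variances at most $V$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2V)}$; see [3] for both facts. With $V=(1+\delta/4)^2$, we obtain

$$\mathbb P_X\big(\max\nolimits_{\mathcal A}\langle\omega,g\rangle>t-2\big)\le Ce^{-(1-\delta)t^2/2}.$$

Apply Lemma 2 to $F=\Sigma/(1+\Sigma)$, where

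$$\Sigma(y)=\sum_{\omega\in\mathcal A}\exp\big((\langle\omega,y\rangle-t+1)\log^2\nu\big).$$

We have $F\ge1/2$ when the maximum exceeds $t-1$, and $F\le\nu^Ce^{-\log^2\nu}$ when it is at most $t-2$. Hence

$$\mathbb P_X\big(\sup\nolimits_\tau|Z_\tau|>t\big)\le Ce^{-(1-\delta)t^2/2}+\nu^Ce^{-\log^2\nu}+2\Theta .$$

Take expectations and add the probability of the irregular event, using Lemmas 1 and 2 with $\epsilon/2$. ∎

**Remark 2.** The convergent half of Theorem 3.3(i), which implies the almost complete rate of [6], holds under weaker assumptions. One may replace $b_n\le n^{-\kappa}$ by $b_n\to0$, and the smoothness conditions on the kernels by boundedness and measurability. Lemma A.2 and the single-target case of Lemma 1 are unaffected.

In the proof of Lemma 2, take $\Sigma(y)=\exp(\pm t\langle\hat\omega_\tau,y\rangle-t^2)$, with $t=\lambda'\sqrt{2\log n}$ and $1<\lambda'<\lambda/(1+\delta)$. Then $w^2k\le C\log n$, so the bound in (12) is $o(\log n)$. Since $\mathbb E_X\Sigma(g)=e^{-t^2/2}$, Lemma A.1 gives

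$$\mathbb P\big(|Z_n|>\lambda\sqrt{2\log n}\big)\le n^{o(1)}\big(n^{-\lambda'^2}+n^{\epsilon/2}\Delta_n\big),$$

which is summable.
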